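# A Short Proof of the Oracle Inequality for Noisy Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Haupt and Nowak proved an oracle inequality for complexity-regularized reconstruction of a signal from noisy Rademacher projections. Their proof bounds every moment of the excess loss and relies on Bonami's inequality for Rademacher chaos. A short, self-contained proof is given here that uses only the second and fourth moments of a single projection. It covers the same estimator under the same hypotheses, gives a smaller leading constant, and removes an additive term from the bound.

**Index Terms**

complexity regularization, compressive sampling, Kraft inequality, oracle inequality, random projections

## I. Introduction

A sparse or compressible signal can be recovered from far fewer linear measurements than it has entries [1], [2]. Haupt and Nowak [3] showed that this remains true for random projections observed in Gaussian noise. Their main theorem says that penalized least squares, over any countable set of candidates with bounded energy, achieves the best balance of approximation error and description length up to a small factor. Their rates for compressible and sparse signals are consequences of this oracle inequality.

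The proof in [3] follows Barron's method of complexity regularization [4]. It applies the Craig-Bernstein inequality twice and integrates the resulting tail bound. Most of the work goes into the moment condition of that inequality, which takes five lemmas, one of them Bonami's hypercontractive inequality. This paper proves the theorem with no moment condition to verify. The tools are the Gaussian moment generating function, a fourth moment, Taylor's theorem, and Jensen's inequality.

An example shows where the saving comes from. Let a candidate of length $n$ differ from the signal by $1$ in every entry. The square of a normalized Rademacher projection of the difference has mean $1$, but it can be as large as $n$, and a bound on all absolute moments must account for these large values. Yet large values only make the candidate easier to reject. A poor candidate is dangerous when its squared projections are unusually *small*, and because a square is nonnegative, two moments suffice to control that event. Large values matter only for the one candidate used as a benchmark, and for that candidate a bound in expectation needs only the mean.

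Both steps of the proof use known ideas. Bounding the selected term by a Kraft-weighted sum and applying Jensen's inequality is the resolvability argument of Barron and Cover [5], in the form given by Li [6] and developed for general losses by Zhang [7]. Expanding a negative exponential moment to second order is how Achlioptas [8] bounds the lower tail in the Johnson-Lindenstrauss lemma for random signs. Resolvability bounds have been applied to compressive sampling with Poisson noise [9], and to Gaussian regression with random design, with risk measured by a Rényi divergence [10]. Grünwald and Mehta [11] convert such bounds into excess risk bounds for unbounded losses under their central and witness conditions. The contribution here is to observe that, after the noise is integrated out, the expansion in [8] makes this conversion in one line, with better constants than those of [3]. We know of no earlier proof of the theorem along these lines. None of the cited results is assumed below.

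Section II sets up the problem and states the results. Section III contains the entire proof of the main theorem. Section IV derives the rates for compressible and sparse signals, and Section V comments on other observation models.

## II. Main Results

Let $f^*\in\mathbb{R}^n$ satisfy $\|f^*\|^2\le nB^2$, where $B>0$. The observations are

$$y_j=\phi_j^Tf^*+w_j,\qquad j=1,\dots,k.$$

The entries of the vectors $\phi_j\in\mathbb{R}^n$ are independent and equal to $\pm1/\sqrt n$ with probability $1/2$ each. The $w_j$ are independent $N(0,\sigma^2)$ variables, independent of the $\phi_j$. Logarithms are natural unless a base is shown.

Let $\mathcal F$ be a nonempty countable set of vectors with $\|f\|^2\le nB^2$, and let $c(f)\ge0$ be penalties that obey the Kraft inequality $\sum_{f\in\mathcal F}2^{-c(f)}\le1$. For $\epsilon>0$, the estimator of [3] is

$$\widehat f_k=\arg\min_{f\in\mathcal F}\left\{\widehat R(f)+\frac{c(f)\log2}{k\epsilon}\right\},\qquad \widehat R(f)=\frac1k\sum_{j=1}^k(y_j-\phi_j^Tf)^2. \tag{1}$$

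Only finitely many candidates have a penalty below any given level, so this minimum and those below are attained. Ties may be broken by any measurable rule.

**Theorem 1** *Let $\epsilon>0$ be such that $\rho\equiv1-\epsilon(6B^2+2\sigma^2)$ is positive. Then*

$$E\left[\frac{\|\widehat f_k-f^*\|^2}{n}\right]\le\frac1\rho\,\min_{f\in\mathcal F}\left\{\frac{\|f-f^*\|^2}{n}+\frac{c(f)\log2}{k\epsilon}\right\}. \tag{2}$$

*In particular, $\epsilon=1/(50(B+\sigma)^2)$ is allowed. For this choice, with $S=B/\sigma$,*

$$\frac1\rho<C_1\equiv\frac{(27-4e)S^2+(50-4\sqrt2)S+26}{(23-4e)S^2+(50-4\sqrt2)S+24}. \tag{3}$$

Theorem 1 of [3] is inequality (2) for this particular $\epsilon$, with $1/\rho$ enlarged to $C_1$ and $c(f)\log2$ enlarged to $c(f)\log2+4$. It therefore follows at full strength.

For completeness we also derive the rates in [3]. Let $n\ge2$ and fix an orthonormal basis. Write $\theta$ for the coefficient vector of $f$, and $\|\theta\|_0$ for its number of nonzero entries. Let $f^{(m)}$ be obtained from $f^*$ by keeping the $m$ coefficients of largest magnitude, with $f^{(m)}=f^*$ when $m\ge n$. In (1), take $\epsilon$ as in Theorem 1 and

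$$\mathcal F=\{f:\|f\|^2\le nB^2,\ \theta\in\Delta\mathbb Z^n\},\qquad \Delta=2B\sqrt{\frac{n}{\max(n^2,k)}},\qquad c(f)=2\|\theta\|_0\log_2n. \tag{4}$$

For $k\le n^2$, $\Delta$ is the step of the $n$-level quantizer in [3]. For larger $k$ the grid is refined, since a fixed grid would prevent the error from tending to zero.

**Theorem 2** *Suppose that $\|f^*-f^{(m)}\|^2/n\le C_Am^{-2\alpha}$ for all $m\ge1$, where $\alpha\ge0$. With the choices (4),*

$$E\left[\frac{\|\widehat f_k-f^*\|^2}{n}\right]\le\frac{C_2}{\rho}\left(\frac{k}{\log n}\right)^{-2\alpha/(2\alpha+1)},$$

*where $C_2$ depends only on $B$, $\sigma$, $\epsilon$, and $C_A$.*

The same argument gives a faster rate for sparse signals.

**Corollary 1** *Suppose that $f^*$ has at most $m$ nonzero coefficients, where $m\ge1$. With the choices (4),*

$$E\left[\frac{\|\widehat f_k-f^*\|^2}{n}\right]\le\frac{C_2'}{\rho}\,\frac{m\log n}{k},$$

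*where $C_2'$ depends only on $B$, $\sigma$, and $\epsilon$.*

Using the natural logarithm in the penalty (4) amounts to replacing $\epsilon$ by $\epsilon/\log2$. When $\epsilon=1/(50(B+\sigma)^2)$ this keeps $\rho$ positive, so the rates hold for either base.

## III. Oracle Inequality

We now prove Theorem 1. Write

$$r(f)=\frac{\|f-f^*\|^2}{n},\qquad J(f)=k\epsilon\left(\widehat R(f)-\widehat R(f^*)\right)+c(f)\log2.$$

Then $\widehat f_k$ minimizes $J$ over $\mathcal F$, and $r(f)\le4B^2$ on $\mathcal F$ by the triangle inequality.

First fix $f\in\mathcal F$, and put $g=f-f^*$ and $X_j=\phi_j^Tg$. Since $y_j-\phi_j^Tf=w_j-X_j$,

$$J(f)=\epsilon\sum_{j=1}^k(X_j^2-2X_jw_j)+c(f)\log2.$$

When a power of $X_j$ is expanded, every term that contains some sign to an odd power has mean zero. Hence

$$E[X_j^2]=r(f),\qquad E[X_j^4]=\frac1{n^2}\Big(\sum_ig_i^4+6\sum_{i<l}g_i^2g_l^2\Big)\le3r(f)^2\le12B^2r(f). \tag{5}$$

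In particular, $E[J(f)]=k\epsilon\,r(f)+c(f)\log2$.

Let $\lambda=\epsilon-2\epsilon^2\sigma^2$, so that $0<\lambda\le\epsilon$. Integrate out the noise using $E[e^{tw_j}]=e^{t^2\sigma^2/2}$ with $t=2\epsilon X_j$. Then apply $e^{-u}\le1-u+u^2/2$, valid for $u\ge0$, together with (5):

$$E\left[e^{-\epsilon(X_j^2-2X_jw_j)}\right]=E\left[e^{-\lambda X_j^2}\right]\le1-\lambda r(f)+6\epsilon^2B^2r(f)=1-\epsilon\rho\,r(f)\le e^{-\epsilon\rho\,r(f)}. \tag{6}$$

The $k$ samples are independent, so

$$E\left[e^{k\epsilon\rho\,r(f)-J(f)}\right]\le2^{-c(f)}. \tag{7}$$

Now fix any benchmark $f_0\in\mathcal F$. Use Jensen's inequality and $J(\widehat f_k)\le J(f_0)$, and then bound the term indexed by $\widehat f_k$ by the sum over all candidates:

$$\exp E\left[k\epsilon\rho\,r(\widehat f_k)-J(f_0)\right]\le E\left[e^{k\epsilon\rho\,r(\widehat f_k)-J(\widehat f_k)}\right]\le\sum_{f\in\mathcal F}E\left[e^{k\epsilon\rho\,r(f)-J(f)}\right]\le1. \tag{8}$$

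The last step is (7) and the Kraft inequality. The expectation on the left is finite, because $r$ is bounded and $J(f_0)$ is integrable. Taking logarithms gives

$$k\epsilon\rho\,E[r(\widehat f_k)]\le E[J(f_0)]=k\epsilon\,r(f_0)+c(f_0)\log2,$$

which is (2), since $f_0$ was arbitrary.

Finally, if $\epsilon=1/(50(B+\sigma)^2)$, then $\rho=1-(3S^2+1)/(25(S+1)^2)\ge22/25$, and

$$\frac1\rho=1+\frac{3S^2+1}{22S^2+50S+24}<1+\frac{4S^2+2}{(23-4e)S^2+(50-4\sqrt2)S+24}=C_1.$$

The inequality holds because the fraction on the right has the larger numerator and the smaller positive denominator. This proves (3). ∎

## IV. Error Bounds for Compressible Signals

Here we prove Theorem 2 and Corollary 1. The set $\mathcal F$ in (4) is finite, but its penalties do not satisfy the Kraft inequality, and its Kraft sum grows as the grid is refined. To treat all $k$ at once, we keep half of the exponent in (7) inside the sum. This device comes from Zhang [12] and Brinda and Klusowski [13].

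Put $\beta=k\epsilon\rho/2$. Inequality (7) did not use the Kraft inequality, so repeating (8) with $\beta$ in place of $k\epsilon\rho$ gives

$$\exp E\left[\beta r(\widehat f_k)-J(f_0)\right]\le\sum_{f\in\mathcal F}2^{-c(f)}e^{-\beta r(f)}\le\prod_{i=1}^n\Big(1+\frac1{n^2}\sum_{l\in\mathbb Z}e^{-\beta(l\Delta-\theta_i^*)^2/n}\Big),$$

where $\theta^*$ is the coefficient vector of $f^*$. The sum of a nonnegative unimodal function over the integers is at most its maximum plus its integral. Since $\Delta^2/n\ge4B^2/(kn^2)$, each inner sum is at most

$$1+\sqrt{\frac{\pi n}{\beta\Delta^2}}\le nD,\qquad D\equiv1+\sqrt{\frac{\pi}{2\epsilon\rho B^2}}.$$

The product is therefore at most $(1+D/n)^n\le e^D$, and

$$E[r(\widehat f_k)]\le\frac2\rho\left\{r(f_0)+\frac{c(f_0)\log2+D}{k\epsilon}\right\}. \tag{9}$$

Given $m\ge1$, form $f_0$ by rounding the coefficients of $f^{(m)}$ toward zero to multiples of $\Delta$. This does not increase the norm, so $f_0\in\mathcal F$. The rounding error is orthogonal to $f^*-f^{(m)}$, and $\Delta^2/n\le4B^2/k$. Thus

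$$r(f_0)\le\frac{\|f^*-f^{(m)}\|^2}{n}+\frac{4B^2m}{k},\qquad c(f_0)\log2\le2m\log n.$$

Substituting into (9) and using $2\log n>1$, we obtain

$$E[r(\widehat f_k)]\le\frac2\rho\left\{\frac{\|f^*-f^{(m)}\|^2}{n}+K\,\frac{m\log n}{k}\right\},\qquad K\equiv8B^2+\frac{2(1+D)}{\epsilon}. \tag{10}$$

If $f^*$ has at most $m$ nonzero coefficients, the first term vanishes, and Corollary 1 follows with $C_2'=2K$.

For Theorem 2, let $t=k/\log n$. If $t\ge1$, take $m=\lceil t^{1/(2\alpha+1)}\rceil\le2t^{1/(2\alpha+1)}$ in (10). This gives the stated bound with $C_2=2C_A+4K$. If $t<1$, the same bound holds because $r(\widehat f_k)\le4B^2\le C_2$. ∎

## V. Conclusions and Future Work

The oracle inequality of [3] follows from the one-sample estimate (6) and the summation (8). Because these use so little of the model, they also give extensions of the kind suggested in [3]. The noise may have any zero-mean law with $E[e^{tw_j}]\le e^{t^2\sigma^2/2}$ for all real $t$, in which case the first equality in (6) becomes an inequality. The projection entries may be any i.i.d. variables with mean zero, variance $1/n$, and finite fourth moment $\mu/n^2$. Indeed, in that case

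$$E[X_j^4]=3r(f)^2+\frac{\mu-3}{n^2}\sum_ig_i^4\le\max(3,\mu)\,r(f)^2,$$

so (2) holds with $2\max(3,\mu)B^2$ in place of $6B^2$ in the definition of $\rho$. This covers Gaussian projections with unchanged constants. It also covers heavy-tailed projections for which the Craig-Bernstein moment condition fails.

Corollary 2 of [3] concerns independent noise $\eta\sim N(0,\sigma_s^2I)$ added to the signal before projection. If $\eta$ is drawn afresh for each sample, then, since $\|\phi_j\|=1$, the total noises are i.i.d. $N(0,\sigma^2+\sigma_s^2)$ given the projections. All the results above then apply with that variance. We make no claim when a single $\eta$ is shared by all samples, because the oracle inequality cannot then hold for all $k$. To see this, take $n=1$, $f^*=0$, $\mathcal F=\{0,B\}$, and $c\equiv1$. The estimator selects $B$ whenever $\eta+k^{-1}\sum_j\phi_jw_j>B/2$. This event has probability at least $P(\eta>B/2)>0$ for every $k$, whereas the oracle bound is $O(1/k)$.

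The proof of (2) remains valid at $\sigma=0$, but the penalty weight $1/\epsilon$ must still exceed $6B^2$. As in [3], the bound therefore does not yield the faster rates known for noiseless projections. It would be useful to have an equally short argument that covers both regimes.
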